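# Federated tomography with few bits: minimax rates up to logarithms and the allocation of views

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated computed tomography (CT), the projection views are divided among $N$ clients, and a server reconstructs the image from quantized messages. We ask how many bits the clients must send. The model is parallel-beam CT in any dimension $D\ge2$, with equispaced views, Gaussian white noise, balanced client loads, and a bounded image of bounded total variation. For every block-cyclic allocation of the views, we determine the minimax mean squared error for all bit budgets, noise levels and numbers of clients, up to logarithmic factors in the number of views. The lower bounds allow unlimited interaction. The upper bounds come from an algorithm with shared randomness that can be run in one round. Up to the same factors, contiguous sectors are the best of all balanced allocations and interleaving is the worst. In an explicit parameter range, interleaved and i.i.d. allocations need nearly $N$ times as many bits as sectors to match reconstruction from the pooled data.

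**Key words.** Federated learning, computed tomography, total variation, quantization, minimax rate.

## 1. Introduction

Data that are too large or too sensitive to be gathered in one place are often processed by federated methods [15], in which $N$ clients exchange messages with a server. To save bandwidth, the messages are quantized [3] and only some clients speak in each round. Zhu, Liang and Zhang [21] brought both devices to the problem
$$\min_x\ \frac1N\sum_{i=1}^N f^{(i)}(x)+g(Bx)$$
through their federated primal dual fixed point algorithm (FPDFP). Their largest application is 3D CT. There $g(Bx)$ is the total variation, $f^{(i)}$ fits the views of client $i$, and the views are assigned to clients in an i.i.d. fashion. Their experiments suggest that many bits can be saved with little loss of image quality. Other methods for distributed tomography appear in [7, 16].

These works study particular algorithms. They leave open how many bits a reconstruction of given quality requires, and how this number depends on the allocation of the views. We study both questions in the following model. Let $D\ge 2$, let $\Omega$ be the closed unit ball of $\mathbb R^D$, and let
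$$\mathcal X=\{x:\mathbb R^D\to\mathbb R:\ x=0\text{ outside }\Omega,\ |x|\le1,\ \mathrm{TV}(x)\le1\}.\tag{1.1}$$
With $e_\theta=(\cos\theta,\sin\theta)$, the view at angle $\theta$ is
$$(A_\theta x)(t,z)=\int x(te_\theta+t'e_\theta^\perp,z)\,dt',\qquad (t,z)\in\mathbb R\times\mathbb R^{D-2}.$$
The data are
$$Y_\theta=A_\theta x+\sigma W_\theta,\qquad \theta\in\{\pi j/M:\ 0\le j<M\},\tag{1.2}$$
where the $W_\theta$ are independent Gaussian white noises on the detector $[-1,1]^{D-1}$. An *allocation* is a partition $\Theta_1,\dots,\Theta_N$ of the $M$ angles. Client $i$ holds $(Y_\theta)_{\theta\in\Theta_i}$.

**Definition 1.1.** In a *protocol*, all parties share a random seed, and the clients send bits one at a time. The seed and the earlier bits determine who speaks next and when to stop. Each bit is a measurable function of the speaker's data, the seed and the earlier bits. The output $\hat x$ is a function of the seed and the bits. The *cost* is the largest possible number of bits, and the *risk* is $\sup_{x\in\mathcal X}\mathbb E\|\hat x-x\|_2^2$. We write $\mathcal B(\varepsilon)$ for the least cost of achieving risk at most $\varepsilon$, and $\mathcal R(b)$ for the infimum of the risk at cost at most $b$.

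Thus broadcasts, local computation and rounds are free. FPDFP with finite-precision messages is one such protocol.

Our answer involves two quantities. The first is
$$S=M\varepsilon^{D+1}/\sigma^2,$$
the signal-to-noise ratio with which a voxel of side $\varepsilon$ and unit contrast appears in the pooled data. The second measures how many clients share a direction.

**Definition 1.2.** Divide $[0,\pi)$ into $K=\lceil1/\varepsilon\rceil$ equal half-open arcs $I$, and put $m_{iI}=|\Theta_i\cap I|$. The *lower and upper overlaps* are
$$\omega_-=\frac{M/K}{\max_{i,I}m_{iI}},\qquad \omega_+=\frac{\#\{(i,I):m_{iI}>0\}}{K}.$$

Always $\omega_-\le\omega_+$. The two have the same order for contiguous sectors, for interleaved views, and for every block-cyclic allocation in between (Lemma 4.1).

The statistical cost of communication has been studied extensively when all clients observe the unknown in the same way; see [11, 18] for parametric models and [8, 19, 20] for smooth functions. The closest earlier work is that of Braverman et al. [6], later sharpened in [1, 2]. They found the trade-off for sparse Gaussian means up to logarithms. In particular, communication scales with the ambient dimension when no client can detect the nonzero entries alone.

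The bound in [6] for sparse regression applies when the entries are small relative to the spectral norms of the local designs. For sectors wider than $\varepsilon$, these norms are as large as that of the pooled design, so the bound does not reach the attainable accuracies. For pooled data, del Álamo and Munk [10] found the minimax rate over bounded variation classes up to logarithms. We know of no earlier minimax rate for tomography under a bit constraint.

Throughout, $c,C,\varepsilon_0$ and the constants hidden in $\lesssim$ and $\asymp$ depend only on $D$, unless stated otherwise. Our contributions are as follows.

- Suppose that each client has at most $2M/N$ views, $\varepsilon\le\varepsilon_0$, $M\varepsilon\ge C$, and $\omega_-\asymp\omega_+\asymp\omega$. Up to a factor $\log(1/\varepsilon)$, or its square when $D=2$, we prove
$$\mathcal B(\varepsilon)\approx\begin{cases}\infty,& S\le c\log(1/\varepsilon),\\[2pt] \varepsilon^{-(D-1)}+\dfrac{\omega}{S}\,\varepsilon^{-D},& C\log(1/\varepsilon)\le S\le cN/\log(2N),\\[6pt] \varepsilon^{-(D-1)},& S\ge CN\log(N/\varepsilon).\end{cases}$$
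Here $\varepsilon^{-(D-1)}$ counts the voxels along the edges of an image, and $\varepsilon^{-D}$ counts all voxels. The volume term disappears once a single client can detect a voxel.
- For block-cyclic allocations we determine $\mathcal R(b)$ for all parameter values, up to powers of $\log(2M)$. Up to such factors, no balanced allocation is better than sectors or worse than interleaving, and one round is as good as any number of rounds.
- We determine the minimax risk for pooled data up to constants, including its logarithmic factor.

**Paper organization.** Section 2 describes the algorithm. Section 3 proves the upper and lower bounds, and Section 4 evaluates them for concrete allocations. The proofs of the lemmas of Section 3 are in the Appendix.

## 2. Algorithm

Each client first filters its views and merges those that lie in the same arc. We use the convention $\hat g(\xi)=\int g(u)e^{-\mathrm i\xi\cdot u}du$. For $\eta=(s,\zeta)\in\mathbb R\times\mathbb R^{D-2}$, put $\xi(\theta,\eta)=(se_\theta,\zeta)$. The Fourier slice theorem [17] and polar coordinates give
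$$\widehat{A_\theta g}(\eta)=\hat g(\xi(\theta,\eta)),\qquad d\xi=|s|\,d\eta\,d\theta .\tag{2.1}$$

Let $\kappa=K/(2\pi)$. Let $H_0$ be the space of complex functions on $\{|\eta|\le\kappa\}$ that are square integrable for $|s|\,d\eta$, regarded as a real Hilbert space. Let $H$ be the direct sum of one copy of $H_0$ for each pair $(i,I)$ with $m_{iI}>0$. For $z\in H$, let $z^{(i)}\in H$ be its part belonging to client $i$. For a family $F=(F_\theta)$ of functions of $\eta$, define
$$(\mathcal PF)_{iI}=(Mm_{iI})^{-1/2}\sum_{\theta\in\Theta_i\cap I}F_\theta .$$
Put $y=\mathcal P(\widehat{Y_\theta})$, $Tg=\mathcal P(\widehat{A_\theta g})$ and $T^{(i)}g=(Tg)^{(i)}$. Client $i$ can compute $y^{(i)}$.

The operator $T$ factors through the gradient. For $u\in\Omega$ and $1\le l\le D$, set
$$\varphi_{u,l}(\xi)=\frac{\xi_l\,(e^{-\mathrm i\xi\cdot u}-1)}{\mathrm i|\xi|^2},\qquad a_{u,l}=\mathcal P\big(\varphi_{u,l}(\xi(\theta,\cdot))\big).$$
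If $g$ has bounded variation and support in $\Omega$, then the measure $\partial_lg$ has total mass zero and Fourier transform $\mathrm i\xi_l\hat g$. Hence
$$Tg=\sum_{l=1}^D\int_\Omega a_{u,l}\,\partial_lg(du).\tag{2.2}$$
Let $\mathcal T$ be the set of the $a_{u,l}$ with $u$ in an $\varepsilon^D$-net of $\Omega$, chosen so that $\log|\mathcal T|\lesssim\log(1/\varepsilon)$. Define
$$|z|_*=\max_{a\in\mathcal T}|\langle a,z\rangle|,\qquad \alpha=\begin{cases}\log(1/\varepsilon),&D=2,\\ \varepsilon^{-(D-2)},&D\ge3.\end{cases}$$

A *query* is a triple $(i,G,U)$ of independent variables read from the seed. The client $i$ is uniform, and $U$ is uniform on $[0,1]$. The variable $G$ is a centered Gaussian linear functional on $H$ with $\mathbb E\,G(z)G(z')=\langle z,z'\rangle$.

> **Algorithm 1. Federated reconstruction from quantized scalars**
>
> **Input:** accuracy $\varepsilon$ and constants $C_1,C_2,C_3\ge1$.
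>
> 1. If $S\ge N\log(N/\varepsilon)$, set $V=\varepsilon$. Each client finds $x^{(i)}\in\arg\min_{x'\in\mathcal X}|y^{(i)}-T^{(i)}x'|_*$ and sets $\tilde y^{(i)}=T^{(i)}x^{(i)}$. Otherwise set $V=\omega_+/S$ and $\tilde y=y$.
> 2. Set $x_0=0$, $R=\lceil\log_2(\alpha/\varepsilon)\rceil$, $e_k=C_1\alpha2^{-k}$ and $\Delta_k=\sqrt{e_k+V}$.
> 3. **For** $k=0,\dots,R-1$:
>    - Draw $\lceil C_3\log(1/\varepsilon)\rceil$ groups of $\lceil C_2\alpha\Delta_k^2/e_k^2\rceil$ independent queries.
>    - For each query $(i,G,U)$, client $i$ communicates the integer $Z=\lfloor\sqrt N\,G(\tilde y^{(i)})/\Delta_k+U\rfloor$.
>    - For each $a\in\mathcal T$, the server computes the median $v_k(a)$ of the group means of $X_a=\sqrt N\,G(a^{(i)})\big(\Delta_kZ-\sqrt N\,G(T^{(i)}x_k)\big)$.
>    - The server finds $x_{k+1}\in\arg\min_{x'\in\mathcal X}\max_{a\in\mathcal T}|\langle a,T(x'-x_k)\rangle-v_k(a)|$.
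>
> **Output:** $x_R$.

Both minimizations are convex. They have measurable solutions because $\mathcal X$ is compact in $L^2$.

**Remark 2.1.** The integers $Z$ do not depend on the iterates, so all of them can be sent in a single round. If the server broadcasts $x_k$, a client can save bits by sending $Z-Z'$, where $Z'=\lfloor\sqrt N\,G(T^{(i)}x_k)/\Delta_k\rfloor$.

**Remark 2.2.** The algorithm draws on several earlier ideas.

- Client sampling and unbiased rounding are used as in [3, 21]. By (2.2), $v_k$ is a vector field paired with the image gradient, like the dual variable of FPDFP. Here it is estimated from scalars and is never transmitted.
- Fitting in a maximum norm follows [9, 10]. Inverting the gradient to control the noise follows [14].
- Median-of-means sketches go back to [4]. Refinement with fresh sketches is familiar from sparse recovery [12].

## 3. Convergence Analysis

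The following assumptions are in force from now on.

**Assumption 3.1.** The image $x$ belongs to the class (1.1).

**Assumption 3.2.** The data follow (1.2). The noise level $\sigma>0$ and the allocation are known to all parties.

**Assumption 3.3.** The allocation is *balanced*: $N\le M$, and $|\Theta_i|\le2M/N$ for every $i$.

We need neither strong convexity nor similarity between clients. We always take $0<\varepsilon\le\varepsilon_0$. The first lemma shows that the seminorm $|\cdot|_*$ controls the reconstruction error.

**Lemma 3.4.** *Let $M\ge K$. For all $g\in\mathcal X-\mathcal X$, $a\in\mathcal T$ and $1\le i\le N$,*
$$\|g\|_2^2\lesssim\|Tg\|^2+\varepsilon,\tag{3.1}$$
$$\|Tg\|^2\lesssim|Tg|_*+\varepsilon,\qquad \|T^{(i)}g\|^2\lesssim|T^{(i)}g|_*+\varepsilon/N,\tag{3.2}$$
$$\|a^{(i)}\|^2\lesssim\alpha/N,\qquad\|Tg\|^2\lesssim\alpha.\tag{3.3}$$

**Lemma 3.5.** *Let $M\ge K$ and $S\ge\log(1/\varepsilon)$. With probability at least $1-2\varepsilon$,*
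$$|\tilde y-Tx|_*\lesssim\varepsilon,\qquad\|\tilde y-Tx\|^2\lesssim V.\tag{3.4}$$

**Lemma 3.6.** *Let $M\ge K$, and let $C_1,C_2,C_3$ be sufficiently large. Condition on the data and on the queries before round $k<R$. Suppose that (3.4) holds and $\|T(x_k-x)\|^2\le e_k$. Then $\|T(x_{k+1}-x)\|^2\le e_{k+1}$ with probability at least $1-\varepsilon^2$. Moreover, every query of round $k$ satisfies $\mathbb E(Z-Z')^2\lesssim1$ and $\mathbb EZ^2\lesssim\alpha/\varepsilon$.*

These lemmas give the upper bound. Put $\Lambda=\log(1/\varepsilon)$ if $D\ge3$, and $\Lambda=\log^2(1/\varepsilon)$ if $D=2$.

**Theorem 3.7.** *Suppose that Assumptions 3.1–3.3 hold, $\varepsilon\le\varepsilon_0$, $M\varepsilon\ge C$ and $S\ge C\log(1/\varepsilon)$. Then*
$$\mathcal B(\varepsilon)\lesssim\Lambda\Big(\varepsilon^{-(D-1)}+\frac{\omega_+}{S}\,\varepsilon^{-D}\Big).$$
*If also $S\ge CN\log(N/\varepsilon)$, then $\mathcal B(\varepsilon)\lesssim\Lambda\,\varepsilon^{-(D-1)}$. Both bounds are attained in $O(\log(1/\varepsilon))$ rounds. They are attained in one round at the price of a further factor $\log M$.*

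*Proof.* It suffices to obtain risk at most $C_*\varepsilon$, for some constant $C_*\ge1$, under the hypotheses of Lemma 3.5. We then run the algorithm at accuracy $\varepsilon/C_*$. This changes $S$ by a constant factor. It increases $\omega_+$ by at most a constant factor, since each old arc meets a bounded number of new arcs.

By (3.3), $\|T(x_0-x)\|^2\le e_0$ when $C_1$ is large. By Lemmas 3.5 and 3.6, outside an event of probability at most $2\varepsilon+R\varepsilon^2\lesssim\varepsilon$, both (3.4) and $\|T(x_k-x)\|^2\le e_k$ hold for all $k\le R$. Since $e_R\le C_1\varepsilon$, (3.1) then gives $\|x_R-x\|_2^2\lesssim\varepsilon$. The loss is always bounded, so the risk is $O(\varepsilon)$.

Summing a geometric series, the total number of queries is
$$m\asymp\log(1/\varepsilon)\sum_{k<R}\frac{\alpha(e_k+V)}{e_k^2}\asymp\Lambda\big(\varepsilon^{-(D-1)}+V\varepsilon^{-D}\big).$$
This is within the claimed bound for both values of $V$. Also $m\gtrsim1/\varepsilon$.

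Encode $Z-Z'$ by a sign and a unary code, using $|Z-Z'|+2$ bits. Let $\lambda_t$ be the length of message $t$ if the hypotheses of Lemma 3.6 hold in its round, and zero otherwise. Given the data and the earlier queries, $\lambda_t$ has a bounded second moment. Hence $\sum_t\lambda_t$ is at most $Cm$ plus a martingale of variance at most $Cm$. By Chebyshev's inequality, it exceeds $(C+1)m$ with probability $O(1/m)=O(\varepsilon)$. Let the server stop and output $0$ if this budget would be exceeded. The cost is then $O(m)$, and the risk remains $O(\varepsilon)$.

For the one-round version, Lemma 3.6 and a union bound show that all $m$ integers satisfy $|Z|\le\sqrt{m\alpha}/\varepsilon$, except with probability $O(\varepsilon)$. The clients clip to this range. Since $1/\varepsilon\le M$ and $V\le M$, each integer takes $O(\log M)$ bits. ∎

The lower bound rests on the next lemma, which holds for arbitrary forward operators. We write $d(P,P')=\sup_E|P(E)-P'(E)|$.

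**Lemma 3.8.** *Suppose that client $i$ observes a vector $f_i$ of a real separable Hilbert space in standard white noise, independently of the other clients. Let vectors $h_{ij}$, $1\le j\le p$, satisfy*
$$\|h_{ij}\|^2\le\frac1{4\log(80N)},\qquad\Big\|\sum_j\beta_jh_{ij}\Big\|^2\le L|\beta|^2\quad\text{for all }i\text{ and all }\beta\in\mathbb R^p.$$
*Fix a protocol of cost $b$. Let $P_0$ be the joint law of the seed and the bits for the signals $(f_i)$, and let $P_j$ be this law for the signals $(f_i+h_{ij})$. Then*
$$\frac1p\sum_{j=1}^pd(P_0,P_j)\le\frac1{10}+8\sqrt{Lb/p}.$$

The proof combines truncation of likelihood ratios, as in [6], with the change-of-measure method of [1, 2]. The point for tomography is that only the individual shifts must be small. They may be strongly correlated, so $L$ may be large.

We apply the lemma to small bumps. Fix a nonzero $\chi\in C_c^\infty((0,1)^D)$. Divide $[0,1/D]^D\subset\Omega$ into $p=q^D$ cubes of side $h=1/(Dq)$, with lower corners $u_j$, and put
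$$\psi_j(u)=c_0(\partial_1\chi)\big((u-u_j)/h\big).$$
Choose $c_0$ so small that, for every $q$, any sum of at most $q^{D-1}$ distinct bumps lies in $\mathcal X$. Then $\|\psi_j\|_2^2=c_1q^{-D}$ for a constant $c_1>0$. We take $q=\lfloor c_1/(400\varepsilon)\rfloor$.

**Lemma 3.9.** *For all $\theta$, $j$ and $\beta\in\mathbb R^p$,*
$$\|A_\theta\psi_j\|_2^2\lesssim\varepsilon^{D+1},\qquad\sum_I\sup_{\theta\in I}\Big\|A_\theta\sum_j\beta_j\psi_j\Big\|_2^2\lesssim\varepsilon^D|\beta|^2 .$$

**Theorem 3.10.** *Suppose that Assumptions 3.1–3.3 hold and $\varepsilon\le\varepsilon_0$.*

1. *If $M\varepsilon\le c$ or $S\le c\log(1/\varepsilon)$, no estimator has risk at most $\varepsilon$, even with access to all the data.*
2. *In all cases, $\mathcal B(\varepsilon)\gtrsim\varepsilon^{-(D-1)}\log(1/\varepsilon)$.*
3. *If $S\le cN/\log(2N)$, then $\mathcal B(\varepsilon)\gtrsim(\omega_-/S)\,\varepsilon^{-D}$.*

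*Proof.* In cylindrical coordinates $(r,\phi,z)$, consider
$$g=c'\sin(M\phi)\,\mathbf 1\{\tfrac14<r<\tfrac14+\tfrac1{4M},\ |z|<\tfrac12\},$$
where the condition on $z$ is absent if $D=2$. For a small constant $c'$, we have $\pm g\in\mathcal X$ and $\|g\|_2^2\asymp1/M$. For every observed angle $\theta$, the function $g$ is odd under the reflection $\phi\mapsto2\theta-\phi$, so $A_\theta g=0$. Thus $g$ and $-g$ produce the same data, and every estimator has risk at least $\|g\|_2^2$. This proves the first half of part 1.

Now suppose that an estimator $\hat x$ has risk at most $\varepsilon$. Arrange the cubes in $q^{D-1}$ rows of $q$ cubes each. Independently for each row $\nu$, let $J_\nu=0$ with probability $1/2$, and otherwise let $J_\nu$ be a uniformly chosen cube of that row. Put $x_J=\sum_\nu\psi_{J_\nu}\in\mathcal X$, with $\psi_0=0$.

Let $x_{\hat J}$ be a member of this family nearest to $\hat x$, and let $\pi_\nu=\Pr(\hat J_\nu\ne J_\nu)$. Since $\|x_{\hat J}-x_J\|_2\le2\|\hat x-x_J\|_2$, we have $c_1q^{-D}\sum_\nu\pi_\nu\le4\varepsilon$. So the average of the $\pi_\nu$ is at most $1/100$.

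The entropy of $J_\nu$ is $\log2+\frac12\log q$. By Fano's inequality, its entropy given $\hat J_\nu$ is at most $\log2+\pi_\nu\log q$. Writing $\mathrm I$ for mutual information, we obtain
$$\sum_\nu \mathrm I(J_\nu;\hat J_\nu)\ge0.49\,q^{D-1}\log q.\tag{3.5}$$

Conditioning on the other rows and using Lemma 3.9 gives
$$\mathrm I(J_\nu;\hat J_\nu)\le \mathrm I(J_\nu;Y\mid J_{-\nu})\le\max_j\frac1{2\sigma^2}\sum_\theta\|A_\theta\psi_j\|_2^2\lesssim S.$$
With (3.5), this forces $S\gtrsim\log(1/\varepsilon)$ and completes part 1.

Suppose next that $\hat x$ comes from a protocol of cost $b$. The rows and the seed are independent, so the left side of (3.5) is at most $\mathrm I(J;\text{bits}\mid\text{seed})\le b\log2$. This proves part 2.

For part 3, let $P_f$ be the law of the seed and the bits when the image is $f$. Suppose that row $\nu$ of $x_J$ is empty and that cube $j$ lies in this row. The event $\{\hat J_\nu=0\}$ shows that $d(P_{x_J},P_{x_J+\psi_j})$ is at least one minus the sum of the error probabilities of $\hat J_\nu$ under these two images. Averaged over $j$ in the row and over $J_{-\nu}$, this lower bound equals $1-2\pi_\nu$. Each row is empty with probability $1/2$, so
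$$\mathbb E_J\,\frac1p\sum_jd(P_{x_J},P_{x_J+\psi_j})\ge0.49 .$$

Fix a $J$ for which the inner average is at least $0.49$. Apply Lemma 3.8 to the data divided by $\sigma$, with $h_{ij}=(\sigma^{-1}A_\theta\psi_j)_{\theta\in\Theta_i}$. Lemma 3.9 and Assumption 3.3 give $\|h_{ij}\|^2\lesssim S/N$, which is small enough by hypothesis. Lemma 3.9 also allows
$$L\lesssim\sigma^{-2}\varepsilon^D\max_{i,I}m_{iI}\le S/\omega_-.$$
Hence $0.39\le8\sqrt{Lb/p}$, and so $b\gtrsim(\omega_-/S)\varepsilon^{-D}$. ∎

**Corollary 3.11.** *Under Assumptions 3.1 and 3.2, let $n=M/\sigma^2\ge2$. The minimax risk from the pooled data is of order*
$$\frac1M+\Big(\frac{\log n}{n}\Big)^{1/(D+1)}.$$

*Proof.* For the lower bound, apply part 1 of Theorem 3.10 with $\varepsilon$ a small multiple of either term. For the upper bound, apply Theorem 3.7 with $N=1$ and $\varepsilon$ a large multiple of their sum. If that $\varepsilon$ exceeds $\varepsilon_0$, output $0$ instead. ∎

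For $D=2$ the exponent agrees with [10], where the upper and lower bounds differ by a logarithmic factor.

## 4. Examples

### 4.1. Sectors, interleaving and block-cyclic allocations

Suppose that $\ell N$ divides $M$. The *block-cyclic allocation* with block length $\ell$ deals out runs of $\ell$ consecutive views to the clients in turn. The case $\ell=1$ is *interleaving*, and $\ell=M/N$ gives *sectors*.

**Lemma 4.1.** *Let $M\varepsilon\ge c$, with $c$ as in Theorem 3.10.*

1. *Every balanced allocation satisfies $1+N\varepsilon\lesssim\omega_-\le\omega_+\le\min\{N,M\varepsilon\}$.*
2. *A block-cyclic allocation satisfies $\omega_-\asymp\omega_+\asymp\min\{N,1+M\varepsilon/\ell\}$.*
3. *Let $M\ge2$ and $M\ge CN\log M$, and assign the views independently and uniformly. With probability at least $1-1/M$, the allocation is balanced and $\omega_-\gtrsim\min\{N,M\varepsilon/\log M\}$.*

*Proof.* Each arc contains $O(M\varepsilon)$ views. Hence $m_{iI}\lesssim\min\{M\varepsilon,M/N\}$. At most $\min\{NK,M\}$ pairs $(i,I)$ are nonempty. This gives part 1.

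In a block-cyclic allocation, a client holds at most $\min\{t,t/N+\ell\}$ of any $t$ consecutive views. The arcs and the runs together cut $[0,\pi)$ into at most $K+M/\ell$ pieces. These two facts give part 2.

For part 3, Chernoff's inequality and a union bound over $O(M^2)$ binomial counts give $|\Theta_i|\le2M/N$ and $m_{iI}\lesssim M\varepsilon/N+\log M$ with the stated probability. ∎

With $n=M/\sigma^2$, define
$$r'=\Big(\frac Nn\Big)^{\frac1{D+1}},\qquad r''_\ell=\min\Big\{\Big(\frac N{nb}\Big)^{\frac1{2D+1}},\ \Big(\frac1{nb}\Big)^{\frac1{2D+1}}+\Big(\frac{\sigma^2}{\ell b}\Big)^{\frac1{2D}}\Big\},$$
$$r_\ell=\min\Big\{1,\ \frac1M+n^{-\frac1{D+1}}+b^{-\frac1{D-1}}+\min\{r',r''_\ell\}\Big\}.$$
The four summands come from the missing views, the noise, the description of the image, and the division of the data among clients.

**Theorem 4.2.** *Suppose that Assumptions 3.1–3.3 hold, and let $b\ge1$. For the block-cyclic allocation with block length $\ell$,*
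$$\frac{r_\ell}{\log(2M)}\lesssim\mathcal R(b)\lesssim r_\ell\log^2(2M).$$
*For every balanced allocation,*
$$\frac{r_{M/N}}{\log(2M)}\lesssim\mathcal R(b)\lesssim r_1\log^2(2M).$$
*The upper bounds hold for one-round protocols with $\log^3$ in place of $\log^2$.*

*Proof.* Consider a block-cyclic allocation. When $M\varepsilon\ge c$, Lemma 4.1 shows that $(\omega_\pm/S)\varepsilon^{-D}$ has the order of
$$\Phi(\varepsilon)=\min\Big\{\frac{N}{n\varepsilon^{2D+1}},\ \frac1{n\varepsilon^{2D+1}}+\frac{\sigma^2}{\ell\varepsilon^{2D}}\Big\}.$$
This function satisfies $\Phi(r''_\ell)\asymp b$, and $\Phi(t\varepsilon)\le t^{-2D}\Phi(\varepsilon)$ for $t\ge1$.

Suppose that $b$ bits achieve risk at most $\varepsilon\le\varepsilon_0$. By parts 1 and 2 of Theorem 3.10, the first three summands of $r_\ell$ are $O(\varepsilon)$. If $S>cN/\log(2N)$, then $r'\lesssim\varepsilon\log(2M)$. Otherwise part 3 gives $\Phi(\varepsilon)\lesssim b$, and hence $r''_\ell\lesssim\varepsilon$. In both cases $r_\ell\lesssim\varepsilon\log(2M)$. Since $r_\ell\le1$, the lower bound also holds for risks above $\varepsilon_0$.

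For the upper bound, take $\varepsilon=C'r_\ell\log^2(2M)$ with $C'$ large. If $\varepsilon>\varepsilon_0$, output $0$. Otherwise Theorem 3.7 applies, $\Lambda\lesssim\log^2(2M)$, and $\Lambda\varepsilon^{-(D-1)}\lesssim b/C'$. If $r'\le r''_\ell$, then $S\ge CN\log(N/\varepsilon)$. If $r'>r''_\ell$, then $\Lambda\Phi(\varepsilon)\lesssim b/C'$. In both cases $\mathcal B(\varepsilon)\le b$. One more factor $\log(2M)$ in $\varepsilon$ pays for the one-round encoding.

For an arbitrary balanced allocation, repeat both arguments using part 1 of Lemma 4.1. ∎

### 4.2. 3D computed tomography reconstruction

We now ask how many bits are needed to match the pooled reconstruction up to a constant factor.

**Corollary 4.3.** *Under Assumptions 3.1 and 3.2, let $D=3$, $n=M/\sigma^2$ and $\varepsilon=A(\log n/n)^{1/4}$, where $A$ is a sufficiently large fixed constant. Suppose that $n$ is large, $N$ divides $M$, $\log^2n\le N\le1/\varepsilon$, and $M\varepsilon\ge N\log M$. Then $\varepsilon$ has the order of the pooled minimax risk, and $\mathcal B(\varepsilon)$ obeys the following bounds, up to constants depending on $A$.*

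| Allocation | Lower bound | Upper bound |
|---|---|---|
| One client holds all views | $\varepsilon^{-2}\log n$ | $\varepsilon^{-2}\log n$ |
| $N$ sectors | $\varepsilon^{-3}/\log n$ | $\varepsilon^{-3}$ |
| $N$ interleaved clients | $N\varepsilon^{-3}/\log n$ | $N\varepsilon^{-3}$ |
| $N$ clients, i.i.d. views (with probability at least $1-1/M$) | $N\varepsilon^{-3}/\log n$ | $N\varepsilon^{-3}$ |

*Proof.* Here $S=A^4\log n$, which lies between $C\log(1/\varepsilon)$ and $cN/\log(2N)$ for large $n$. By Lemma 4.1, the overlaps have order $1$ for sectors and order $N$ in the last two rows. Apply Theorems 3.7 and 3.10 and Corollary 3.11. For the first row, use the second bound of Theorem 3.7 with a single client. ∎

In this range, sectors need only a bounded number of bits per resolved voxel, summed over all clients. With i.i.d. views, as in [21], every protocol needs at least of order $N/\log n$ bits per resolved voxel. Making the clients' losses resemble one another therefore increases the number of bits required.

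## 5. Conclusion

For parallel-beam CT with white noise and images of bounded variation, we determined the minimax trade-off between bits and error for all block-cyclic allocations, up to logarithmic factors. Up to such factors, sectors are the best balanced allocation, interleaving is the worst, and one round suffices.

The logarithmic gaps remain open. So does the order of $\mathcal B(\varepsilon)$ in the window between $S\asymp N/\log(2N)$ and $S\asymp N\log(N/\varepsilon)$, although this window affects the risk only by logarithms. The bounds need not match for irregular allocations with $\omega_-\ll\omega_+$. We have not treated cone-beam geometry or running time.

## 6. Appendix

We use the following standard facts [5, Chapter 5]. If $F$ is a mean-zero, $\gamma$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^F\le e^{\gamma^2/2}$. If $w$ is a centered Gaussian vector in a Hilbert space whose covariance has operator norm at most $\gamma^2$, then $\Pr(\|w\|>\mathbb E\|w\|+t\gamma)\le e^{-t^2/2}$.

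### 6.1. Appendix A

*Proof of Lemma 3.4.* The first step is a standard argument from irregular sampling [13]. Fix $|\eta|\le\kappa$. Let $\bar g_{iI}$ be the mean of $\hat g(\xi(\theta,\eta))$ over $\Theta_i\cap I$, so that $(Tg)_{iI}(\eta)=(m_{iI}/M)^{1/2}\bar g_{iI}$. Since $|\partial_\theta\xi|\le\kappa$, every $\theta'\in I$ satisfies
$$|\hat g(\xi(\theta',\eta))|^2\le2|\bar g_{iI}|^2+2|I|\kappa^2\int_I|\nabla\hat g(\xi(\theta,\eta))|^2d\theta .$$
We have $|I|\kappa=1/2$, and each arc contains at least $M/(2K)$ views. Average over $i$ with weights proportional to $m_{iI}$, integrate against $|s|\,d\eta\,d\theta'$, and sum over $I$. By (2.1),
$$\int_{|\xi|\le\kappa}|\hat g|^2\le4\pi\|Tg\|^2+\frac12\int|\nabla\hat g|^2\le4\pi\|Tg\|^2+\frac12\int|\hat g|^2 .$$
The last step uses Plancherel's identity and the fact that $g$ is supported in $\Omega$.

Since $|g|\le2$ and $\mathrm{TV}(g)\le2$, we have $\|g(\cdot+v)-g\|_2^2\le8|v|$. Averaging over a centered Gaussian $v$ with covariance $\kappa^{-2}\mathrm{Id}$ gives
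$$\int|\hat g(\xi)|^2\big(1-e^{-|\xi|^2/(2\kappa^2)}\big)d\xi\lesssim\varepsilon.$$
Hence $\int_{|\xi|>\kappa}|\hat g|^2\lesssim\varepsilon$, and (3.1) follows.

Next, $|\varphi_{u,l}(\xi)|\le\min\{1,2/|\xi|\}$, so
$$|(a_{u,l})_{iI}(\eta)|\le(m_{iI}/M)^{1/2}\min\{1,2/|\eta|\}.\tag{6.1}$$
As $\sum_Im_{iI}/M\le2/N$,
$$\|a^{(i)}_{u,l}\|^2\le\frac2N\int_{|\eta|\le\kappa}|\eta|\min\{1,4|\eta|^{-2}\}\,d\eta\lesssim\frac\alpha N .$$
Together with (2.2), this proves (3.3).

Similarly, $|\varphi_{u,l}-\varphi_{u',l}|\le|u-u'|$ gives $\|a^{(i)}_{u,l}-a^{(i)}_{u',l}\|^2\lesssim\varepsilon^{-D}|u-u'|^2/N$. Pair (2.2) with $T^{(i)}g$, and move each $u$ to a nearest point of the net. Since $\sum_l|\partial_lg|(\Omega)\le2D$,
$$\|T^{(i)}g\|^2\le2D\Big(|T^{(i)}g|_*+C\varepsilon^{D/2}N^{-1/2}\|T^{(i)}g\|\Big).$$
Young's inequality yields the second bound in (3.2). Pairing (2.2) with $Tg$ yields the first in the same way. ∎

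*Proof of Lemma 3.5.* Put $w=y-Tx$. Its components $w_{iI}$ are independent. Each is distributed as $\sigma M^{-1/2}\widehat W$, where $W$ is a white noise on the detector. Note that $\sigma^2/M=\varepsilon^{D+1}/S$. By Plancherel's identity, every $f\in H_0$ satisfies
$$\operatorname{Var}\langle f,w_{iI}\rangle\lesssim\frac{\varepsilon^{D+1}}S\int_{|\eta|\le\kappa}|f|^2s^2\,d\eta .\tag{6.2}$$
By (6.1) and (6.2), $\operatorname{Var}\langle a,w^{(i)}\rangle\lesssim\varepsilon^2/(SN)$ and $\operatorname{Var}\langle a,w\rangle\lesssim\varepsilon^2/S$ for each $a\in\mathcal T$.

Suppose first that $S<N\log(N/\varepsilon)$, so that $\tilde y=y$. Since $S\ge\log(1/\varepsilon)$, a union bound gives $|w|_*\lesssim\varepsilon$ with probability at least $1-\varepsilon$.

Since $\mathbb E|\widehat W(\eta)|^2=2^{D-1}$, each of the $\omega_+K$ components of $w$ has expected squared norm $O(\varepsilon/S)$. Thus $\mathbb E\|w\|^2\lesssim\omega_+/S$. By (6.2), the covariance of $w$ has operator norm $O(\varepsilon^D/S)$. Also $\omega_+\ge1$, because every arc contains a view. So, with probability at least $1-\varepsilon$,
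$$\|w\|^2\lesssim\frac{\omega_++\varepsilon^D\log(1/\varepsilon)}S\lesssim V.$$

Suppose now that $S\ge N\log(N/\varepsilon)$. A union bound over clients and test vectors shows that, with probability at least $1-\varepsilon$,
$$\max_i|w^{(i)}|_*\lesssim\varepsilon\sqrt{\frac{\log(N/\varepsilon)}{SN}}\le\frac\varepsilon N .$$
The true image competes in each local fit, so $|T^{(i)}(x^{(i)}-x)|_*\le2|w^{(i)}|_*\lesssim\varepsilon/N$. By (3.2), also $\|T^{(i)}(x^{(i)}-x)\|^2\lesssim\varepsilon/N$. Summing both bounds over $i$ gives (3.4). ∎

*Proof of Lemma 3.6.* In this proof, the hidden constants do not depend on $C_1,C_2,C_3$. Put $z=\tilde y-Tx_k$. The hypotheses give $\|z\|^2\lesssim\Delta_k^2$. For each query,
$$\Delta_kZ-\sqrt N\,G(T^{(i)}x_k)=\sqrt N\,G(z^{(i)})+\varrho,$$
where the rounding error satisfies $|\varrho|\le\Delta_k$ and $\mathbb E[\varrho\mid i,G]=0$. Since $N\,\mathbb E\,G(z^{(i)})^2=\|z\|^2$, we get $\mathbb E(Z-Z')^2\lesssim1$. Likewise, $\|\tilde y\|^2\lesssim\alpha+V$ and $\Delta_k^2\ge\varepsilon+V$ give $\mathbb EZ^2\lesssim\alpha/\varepsilon$.

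The same identity shows that $\mathbb EX_a=\langle a,z\rangle$. By (3.3),
$$\mathbb EX_a^2\le\sum_i\Big(3N\|a^{(i)}\|^2\|z^{(i)}\|^2+\|a^{(i)}\|^2\Delta_k^2\Big)\lesssim\alpha\Delta_k^2 .$$
By Chebyshev's inequality, each group mean lies within $CC_2^{-1/2}e_k$ of $\langle a,z\rangle$ with probability at least $3/4$. For large $C_3$, Hoeffding's inequality and a union bound show that all the medians $v_k(a)$ have this accuracy with probability at least $1-\varepsilon^2$.

On that event, (3.4) shows that the server's objective at the true image is $O(C_2^{-1/2}e_k+\varepsilon)$. Its value at $x_{k+1}$ is no larger. By the triangle inequality and (3.2),
$$\|T(x_{k+1}-x)\|^2\lesssim|T(x_{k+1}-x)|_*+\varepsilon\lesssim C_2^{-1/2}e_k+\varepsilon\le(C_2^{-1/2}+C_1^{-1})e_k,$$
since $e_k\ge C_1\varepsilon$ for $k<R$. For large $C_1$ and $C_2$, the left side is therefore at most $e_k/2=e_{k+1}$. ∎

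### 6.2. Appendix B

*Proof of Lemma 3.8.* The distance between the joint laws is the average over seeds of the conditional distances, so we may fix the seed. All expectations below are taken under the signals $(f_i)$.

*Truncation.* Fix $i,j$ and put $\rho=\|h_{ij}\|\le1$. The likelihood ratio of the shift $h_{ij}$ is $\lambda^\circ=e^{\Gamma-\rho^2/2}$, where $\Gamma\sim\mathcal N(0,\rho^2)$ is the noise of client $i$ tested against $h_{ij}$. Let $\lambda'$ be the same expression with $\Gamma$ clipped to $[-1,1]$. By the Cauchy–Schwarz inequality,
$$\delta:=\mathbb E|\lambda'-\lambda^\circ|\le(e^{\rho^2/2}+e)\Pr(|\Gamma|>1)^{1/2}\le5\sqrt2\,e^{-1/(4\rho^2)}\le\frac1{10N}.$$
Set $\lambda_{ij}=\lambda'+1-\mathbb E\lambda'$. This function has mean one, is at least $e^{-3/2}-\delta\ge1/10$, and is $e$-Lipschitz in $\Gamma$. It also satisfies $\mathbb E|\lambda_{ij}-\lambda^\circ|\le2\delta$.

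Let $\tilde P_j$ be the law of the bits when the clients' data are independent with densities $\lambda_{ij}$ relative to the unshifted laws. Summing the errors over the $N$ clients gives $d(P_j,\tilde P_j)\le1/10$.

*Factorization.* The data that produce a given bit string $\tau$ form a product set $E_1(\tau)\times\dots\times E_N(\tau)$. For $P_0(\tau)>0$, put
$$\mu_{ij}(\tau)=\mathbb E[\lambda_{ij}\mid E_i(\tau)]=\mathbb E[\lambda_{ij}\mid\tau].$$
Then $\tilde P_j(\tau)=P_0(\tau)\prod_i\mu_{ij}(\tau)$, $\mathbb E\mu_{ij}=1$ and $\mu_{ij}\ge1/10$. The inequality $\mu-1-\log\mu\le(\mu-1)^2/\mu$ gives
$$\mathrm{KL}(P_0\|\tilde P_j)=\sum_i\mathbb E(\mu_{ij}-1-\log\mu_{ij})\le10\sum_i\mathbb E(\mu_{ij}-1)^2.\tag{6.3}$$

*Concentration.* For $\beta\in\mathbb R^p$, the function $F=\sum_j\beta_j(\lambda_{ij}-1)$ has mean zero and depends on finitely many noise coordinates. Almost everywhere, its gradient has the form $\sum_j\beta_j\gamma_jh_{ij}$ with $|\gamma_j|\le e$. So $F$ is $e\sqrt L|\beta|$-Lipschitz. By Jensen's inequality and Gaussian concentration,
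$$\sum_j\beta_j(\mu_{ij}(\tau)-1)\le\log\frac{\mathbb Ee^F}{\Pr(E_i(\tau))}\le\frac{e^2L|\beta|^2}2+\log\frac1{\Pr(E_i(\tau))}.$$
Optimizing over $\beta$ yields
$$\sum_j(\mu_{ij}(\tau)-1)^2\le2e^2L\log\frac1{\Pr(E_i(\tau))}.$$

Summed over $i$, these logarithms equal $\log(1/P_0(\tau))$. The mean of this quantity is at most $b\log2$, because the protocol has at most $2^b$ complete bit strings. Hence (6.3) gives
$$\sum_j\mathrm{KL}(P_0\|\tilde P_j)\le20e^2Lb\log2\le103\,Lb.$$
By Pinsker's and Jensen's inequalities, $p^{-1}\sum_jd(P_0,\tilde P_j)\le8\sqrt{Lb/p}$. The triangle inequality completes the proof. ∎

### 6.3. Appendix C

*Proof of Lemma 3.9.* The function $A_\theta\psi_j$ is $O(\varepsilon)$ and is supported on a set of measure $O(\varepsilon^{D-1})$. This gives the first bound.

For the second, suppose that $f=\partial_1F_1+\partial_2F_2$, where $F=(F_1,F_2)$ is smooth and compactly supported. With $\xi'=(\xi_1,\xi_2)$, we have $|\hat f|\le|\xi'||\hat F|$. By (2.1) and the Cauchy–Schwarz inequality,
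$$\int_0^\pi\|A_\theta f\|_2^2\,d\theta=(2\pi)^{1-D}\int\frac{|\hat f(\xi)|^2}{|\xi'|}\,d\xi\le2\pi\|f\|_2\|F\|_2.\tag{6.4}$$

Let $g=\sum_j\beta_j\psi_j$. The bumps have disjoint supports, so
$$\|g\|_2\lesssim\varepsilon^{D/2}|\beta|,\qquad\|\nabla g\|_2\lesssim\varepsilon^{D/2-1}|\beta|.$$
Moreover, $g=\partial_1F_1$ with $F_1=c_0h\sum_j\beta_j\chi((\cdot-u_j)/h)$, and $\|F_1\|_2\lesssim\varepsilon^{D/2+1}|\beta|$.

Differentiating in the angle gives $\partial_\theta A_\theta g=A_\theta g^\circ$. Writing $(t_1,t_2)$ for the first two spatial coordinates,
$$g^\circ=t_1\partial_2g-t_2\partial_1g=\partial_2(t_1g)-\partial_1(t_2g).$$
Applying (6.4) to $g$ and to $g^\circ$, we obtain
$$\int_0^\pi\|A_\theta g\|_2^2\,d\theta\lesssim\varepsilon^{D+1}|\beta|^2,\qquad\int_0^\pi\|\partial_\theta A_\theta g\|_2^2\,d\theta\lesssim\varepsilon^{D-1}|\beta|^2.$$
Finally, on each arc,
$$\sup_{\theta\in I}\|A_\theta g\|_2^2\le\frac2{|I|}\int_I\|A_\theta g\|_2^2\,d\theta+2|I|\int_I\|\partial_\theta A_\theta g\|_2^2\,d\theta .$$
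Summing over the arcs and using $|I|\asymp\varepsilon$ proves the second bound. ∎
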